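# Sharp correlation thresholds for the existence of mirrors in testing union null hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror procedures select units whose mean vectors are positive in every coordinate. They hide each all-positive observation among controls, so that a learned ranking retains finite-sample false discovery rate (FDR) control. The existing covariance-adjusted construction requires nonpositive correlations. We ask for which covariance matrices any valid mirror exists, allowing nonlinear and randomized constructions. A mirror valid for all unimodal elliptical errors exists if and only if no correlation exceeds $1/2$. For bivariate Gaussian errors, the exact threshold is a larger constant $\rho_*\approx0.573$, attained by an explicit nonlinear map. In every dimension, a single correlation above $\rho_*$ rules out all mirrors. For some covariance matrices with $d$ coordinates, every mirror needs a calibration correction that grows as a power of $d$.

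## 1 Introduction

Gang and Xia (2026) look for school districts whose achievement gaps widened in each of $d$ consecutive years. A district with $d$ positive estimated changes is a candidate discovery. A district serves as a control if a covariance-adjusted reflection makes its changes all positive. The ranking is learned with these roles concealed, and the controls determine the cutoff. Their FDR guarantee assumes nonpositive correlations, which is natural for adjacent differences. A neighboring question, whether the gap stayed above its baseline in every later year, makes all correlations positive.

Positive correlation causes no difficulty for a single test of this union null. The smallest standardized coordinate gives a valid test for every covariance matrix (Sasabuchi, 1980; Berger, 1989). A mirror must do more. It has to supply enough controls for every candidate region under every null mean, and it can use each observation only once. Positive correlation enlarges the candidate cone and leaves less room for controls. Can a better construction always find the room?

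Earlier work mostly gives sufficient conditions. The calibration rule is due to Barber and Candès (2015), and masking to Lei and Fithian (2018). Lei, Ramdas and Fithian (2021) and Chao and Fithian (2021) allow more general masks for scalar statistics, including maps that change length. Deng, He and Zhang (2024) use one mirror region per coordinate for union nulls. Their conditional conservatism assumption fails for correlated one-sided Gaussian tests.

The closest negative result is that of Li and Fithian (2021), who bound the power of all fixed-design knockoff methods when estimates are correlated across hypotheses. Zhang (2026) also studies dependence across hypotheses, and Chakraborty, Lee and Katsevich (2026) analyze the power of masking methods. Here the units are independent, and the issue is whether a valid mask exists for one unit. We know of no earlier necessary condition of this kind.

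This paper finds two thresholds. For unimodal elliptical errors, reflections work up to correlation $1/2$ and nothing works beyond it, in every dimension. For Gaussian errors, the reflections can be bent so that the controls occupy less volume. This succeeds up to a constant $\rho_*\approx0.573$, beyond which no mirror exists. The Gaussian characterization is complete for $d=2$ and for a class of matrices in every dimension. For the remaining matrices, a largest correlation in $(1/2,\rho_*]$ is left undecided. We also show that the failure can be severe when $d$ is large.

Section 2 defines general mirrors, and Section 3 states the results. Section 4 applies them to baseline comparisons, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Problem formulation

### 2.1 Observation model

Let $d\ge2$. For each unit we observe $X=\Delta+\varepsilon\in\mathbb R^d$ and test
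$$H_0:\Delta\notin\mathcal C\qquad\text{versus}\qquad H_1:\Delta\in\mathcal C=(0,\infty)^d.$$
After rescaling the coordinates, the errors are described by a known, positive-definite correlation matrix $\Sigma=(\rho_{jk})$. Write $\rho_{\max}=\max_{j\ne k}\rho_{jk}$.

Lengths, angles and volumes refer to the inner product $\langle x,y\rangle=x^{\mathsf T}\Sigma^{-1}y$. The $j$th column $n_j$ of $\Sigma$ is then a unit vector with $\langle n_j,x\rangle=x_j$. The reflection of Gang and Xia (2026) is $R_jx=x-2x_jn_j$. It satisfies
$$\|R_jx-\theta\|^2-\|x-\theta\|^2=4x_j\theta_j.\tag{2.1}$$

We consider three nested classes of error laws.

- *Gaussian:* $\varepsilon\sim\mathcal N(0,\Sigma)$.
- *Gaussian scale mixtures:* $\varepsilon\mid\sigma\sim\mathcal N(0,\sigma^2\Sigma)$, where $\sigma>0$ has any distribution. This includes an unknown scale and multivariate $t$ errors.
- *Unimodal elliptical:* the density of $\varepsilon$ is any nonincreasing function of $\|\varepsilon\|$.

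### 2.2 Mirrors and their odds

**Definition 2.1.** A *mirror* is a measurable, possibly randomized map $X\mapsto Z\in\mathbb R^d$ with $Z=X$ whenever $X\in\mathcal C$. A unit is *eligible* if $Z\in\mathcal C$. An eligible unit is a *candidate* if $X\in\mathcal C$ and a *control* otherwise.

The *odds* of a mirror over an error class is the smallest $\omega$ such that
$$\mathbb P\{X\in A\}\le\omega\,\mathbb P\{X\notin\mathcal C,\ Z\in A\}\tag{2.2}$$
for every Borel $A\subseteq\mathcal C$, every $\Delta\notin\mathcal C$ and every law in the class. We set $\omega=\infty$ if no finite value works. The mirror is *fair* if $\omega\le1$.

The requirement $Z=X$ on $\mathcal C$ lets a candidate be scored by its whole observed vector, as local false discovery rate ranking requires. Any masking scheme with this ability yields a mirror when its other retained information is discarded.

Now take $m$ independent units, mask them independently, and let $\mathcal M$ be the sigma-field generated by $Z^{(1)},\dots,Z^{(m)}$. Choose finite, nonnegative, $\mathcal M$-measurable scores $a^{(i)}$. Let $N_+(t)$ and $N_-(t)$ count the candidates and controls with scores at least $t$. For $q\in(0,1)$, let $T$ be the smallest score $t$ of an eligible unit such that
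$$\frac{1+N_-(t)}{N_+(t)\vee1}\le q,\tag{2.3}$$
with $T=\infty$ if there is none. Select the candidates with scores at least $T$.

**Proposition 2.1.** *For a mirror with odds $\omega$, the supremum of the FDR over $m$, mean vectors, scores and error laws in the class equals $\min(1,\omega q)$.*

Thus the FDR guarantee of Gang and Xia (2026) holds for a mirror exactly when it is fair. The upper bound also holds when units have different covariance matrices and mirrors, each with odds at most $\omega$.

## 3 Existence of fair mirrors

Section 3.1 treats the largest error class. Sections 3.2 and 3.3 give the Gaussian construction and its converse. Section 3.4 considers the best achievable odds as $d$ grows.

### 3.1 Unimodal elliptical errors

**Theorem 3.1.** *A mirror that is fair over all unimodal elliptical errors exists if and only if $\rho_{\max}\le1/2$. In that case the following mirror is fair. For $X\notin\mathcal C$, let $j$ index its smallest coordinate. Set $Z=R_jX$ if $R_jX\in\mathcal C$, and $Z=X$ otherwise.*

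Sufficiency is a small extension of Gang and Xia's argument. A reflected candidate may now have several negative coordinates, but the reflected coordinate is still the smallest. The converse excludes every other construction.

### 3.2 Bent reflections

When $\rho_{12}>1/2$, the sets $R_1\mathcal C$ and $R_2\mathcal C$ overlap. Gaussian errors offer a way to recover space. Under a null mean with $\Delta_1=0<\Delta_2$, the control $R_2x$ already supplies a fraction $e^{-2x_2\Delta_2}$ of the density at $x$. The other control only has to supply the remainder.

For $v>0$, define
$$\psi(v)=\max_{r>0}\,r^2e^{2-2r}\bigl(1-e^{-4rv}\bigr),\qquad J=\int_0^\infty\{1-\psi(v)\}\,dv,\tag{3.1}$$
and let $r(v)$ be the maximizer. Let $\rho_*$ be the positive root of
$$(1+\rho_*)(2\rho_*-1)=J.\tag{3.2}$$
Numerical integration gives $J\approx0.229$ and $\rho_*\approx0.573$. The proofs use only $0<J<1/4$, which follows from Lemma A.2 and gives $1/2<\rho_*<0.58$.

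Write $\rho=\rho_{12}$, $c=\sqrt{1-\rho^2}$, and
$$W=\{x_1>0,\ x_2>0\},\qquad u_1(x)=\frac{\rho x_1-x_2}{c},\qquad u_2(x)=\frac{\rho x_2-x_1}{c}.$$
Each pair $(u_j,x_j)$ is an orthonormal coordinate system on the span of $n_1$ and $n_2$.

We define the *bent reflection* $\widetilde R_1$ on $W$. If $u_1(x)\le0$, set $\widetilde R_1x=R_1x$. If $u_1(x)>0$, put $v=cx_2/u_1(x)$ and define $y=\widetilde R_1x$ by
$$u_1(y)=\frac{u_1(x)}{r(v)},\qquad y_1=-\frac{u_1(y)\Psi(v)}{\rho c},\qquad \Psi(v)=\rho(1+\rho)+\int_0^v\psi.\tag{3.3}$$
The component orthogonal to $n_1$ and $n_2$ is unchanged. Let $w_1(x)=1$ in the first case and $w_1(x)=\psi(v)/r(v)^2$ in the second. Define $\widetilde R_2$ and $w_2$ by exchanging the indices.

**Proposition 3.1.** *Let $1/2<\rho\le\rho_*$. Then $\widetilde R_1$ maps $W$ injectively into $\{y_1<\min(0,y_2)\}$, with absolute Jacobian $w_1$ almost everywhere, and symmetrically for $\widetilde R_2$. For every Gaussian scale mixture density $f$, every $x\in W$ and every $\theta\notin W$,*
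$$f(x-\theta)\le w_1(x)f(\widetilde R_1x-\theta)+w_2(x)f(\widetilde R_2x-\theta).\tag{3.4}$$

Bent and ordinary reflections can be combined under the condition
$$\rho_{jk}>1/2\ \Longrightarrow\ \rho_{jl}\le1/5\qquad\text{for all distinct }j,k,l.\tag{3.5}$$
This condition is vacuous when $d=2$.

**Theorem 3.2.** *If $\rho_{\max}\le\rho_*$ and (3.5) holds, there is a nonrandomized mirror that is fair over all Gaussian scale mixtures.*

The empirical Bayes score of Gang and Xia (2026) remains available for this mirror. In the masked likelihood, the density of each bent control is multiplied by its Jacobian.

### 3.3 The Gaussian threshold

The next theorem shows that the constant in (3.2) cannot be improved.

**Theorem 3.3.** *For every $d\ge2$, if $\rho_{\max}>\rho_*$, then no mirror is fair for Gaussian errors.*

For $d=2$, and more generally under (3.5), **a fair Gaussian mirror therefore exists if and only if $\rho_{\max}\le\rho_*$.** Neither randomization nor knowledge of the error scale moves this threshold. Above it, every mirror has FDR greater than $q$ for some means and scores, at every level $q$.

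The proof first shows that distant null means dictate the use of all controls outside one cone. It then shows that this cone cannot meet the remaining demand.

### 3.4 Many coordinates

By Proposition 2.1, a mirror with finite odds $\omega>1$ becomes valid when $q$ is replaced by $q/\omega$, and no milder correction suffices. Let $\omega(\Sigma)$ be the infimum of the Gaussian odds over all mirrors.

**Theorem 3.4.** *There is an absolute constant $\alpha>0$ such that, for all sufficiently large $d$,*
$$d^{\alpha}\le\sup_\Sigma\omega(\Sigma)\le d,$$
*where the supremum is over positive-definite $d\times d$ correlation matrices.*

For any fixed $q$ and large $d$, some covariance matrix therefore makes the worst-case FDR of (2.3) equal to one for every mirror.

## 4 Application to comparisons with a baseline year

Suppose that annual gap estimates are independent and Gaussian, with standard error $s_0$ at baseline and $s$ in each of $d$ later years. The differences from baseline have common correlation $s_0^2/(s_0^2+s^2)$. Put $b_*=\{\rho_*/(1-\rho_*)\}^{1/2}\approx1.16$.

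| Ratio of standard errors | Fair Gaussian mirror |
|---|---|
| $s_0/s\le1$ | Exists for every $d$, by reflection |
| $1<s_0/s\le b_*$ | Exists for $d=2$, by bent reflection |
| $s_0/s>b_*$ | Does not exist for any $d\ge2$ |

None of these cases satisfies the earlier sign condition. When $s_0=s$, the mirror exchanges the baseline estimate with the smallest annual estimate. Related pairwise comparisons appear in rank verification (Hung and Fithian, 2019).

## 5 Discussion

Whether a mirror exists depends on both the correlations and the error class. The threshold is $1/2$ for unimodal elliptical errors, while Gaussian errors allow controls to assist one another up to $\rho_*$.

The negative results concern mirrors that retain every all-positive observation as a candidate and allow arbitrary masked scores. They do not cover smaller candidate regions or other calibration rules. They also do not quantify the FDR excess just above $\rho_*$, which may be small.

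Two questions remain open. We have not determined whether (3.5) can be dropped from Theorem 3.2, even for three equally correlated coordinates. We also do not know the best exponent in Theorem 3.4.

## Appendix A Proofs

Throughout, $|A|$ denotes volume, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

### A.1 Proof of Proposition 2.1

The upper bound uses the leave-one-out argument of Barber, Candès and Samworth (2020), in the form given by Gang and Xia (2026). Assume $\omega<\infty$ and condition on $\mathcal M$. The labels are independent. By (2.2), an eligible null unit is a candidate with probability $p_i\le\omega(1-p_i)$.

Let $T_i$ be the threshold obtained by labeling unit $i$ a candidate. Let $D_i$ be one plus the number of other controls with scores at least $T_i$. Neither depends on label $i$. Summing over eligible nulls gives
$$\mathbb E(\mathrm{FDP}\mid\mathcal M)\le q\sum_ip_i\,\mathbb E\Bigl[\frac{\mathbf 1\{a^{(i)}\ge T_i\}}{D_i}\Bigm|\mathcal M\Bigr]\le q\omega\,\mathbb E\Bigl[\sum_{i\text{ control}}\frac{\mathbf 1\{a^{(i)}\ge T_i\}}{D_i}\Bigm|\mathcal M\Bigr].$$
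Suppose that controls $i$ and $k$ both contribute to the last sum, with $T_i\le T_k$. Relabeling either one gives the same counts at $T_i$, so $T_k=T_i$. All contributing controls thus share a threshold $T_*$ and have $D_i=N_-(T_*)$. The sum is at most one.

For the lower bound, fix an error law, a null mean and a set $A\subseteq\mathcal C$ with $p_+=\mathbb P\{X\in A\}>0$. Put $p_-=\mathbb P\{X\notin\mathcal C,Z\in A\}$, and choose $\lambda>0$ with $p_-<q(\lambda+p_+)$. Take $n$ units with this null mean. Add $\lceil\lambda n\rceil$ nonnull units with means so large that all are candidates with probability tending to one.

Give score one to the nonnull indices and to the nulls with $Z\in A$. Give score zero to the rest. With probability tending to one, (2.3) holds at $t=1$. Lowering the threshold adds only nulls, so
$$\liminf_{n\to\infty}\mathrm{FDR}\ge p_+/(\lambda+p_+).$$
Decreasing $\lambda$ to $\max(0,p_-/q-p_+)$ gives $\min(1,qp_+/p_-)$. The supremum of $p_+/p_-$ is $\omega$. ∎

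### A.2 Proof of Theorem 3.1

*Step 1. Sufficiency.* If $x\in\mathcal C$ and $\rho_{jk}\le1/2$, then
$$(R_jx)_k-(R_jx)_j=x_k+(1-2\rho_{jk})x_j>0.\tag{A.1}$$
Hence every observation in $R_jA$ is a control with $Z\in A$. Choose $j$ with $\Delta_j\le0$. Equation (2.1) and unimodality give $\mathbb P\{X\in R_jA\}\ge\mathbb P\{X\in A\}$.

*Step 2. Reduction to a wedge.* Let $K$ be an open convex set. A *plan* for $K$ with odds at most $\omega$ is a measure $\pi(dx,dy)$ on $K\times K^c$ whose second marginal is at most Lebesgue measure and which satisfies
$$\int_Af(x-\theta)\,dx\le\omega\int_{A\times K^c}f(y-\theta)\,\pi(dx,dy)\tag{A.2}$$
for all Borel $A\subseteq K$, all $\theta\notin K$ and all densities $f$ in the class. We call it fair if this holds with $\omega=1$. Every mirror gives a plan for $\mathcal C$ with the same odds, namely
$$\pi(A\times B)=\int_B\mathbb P\{Z\in A\mid X=y\}\,dy.$$

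**Lemma A.1.** *If $\mathcal C$ has a fair plan, so does $W$. In the Gaussian case, so does the planar wedge $W\cap\operatorname{span}(n_1,n_2)$.*

*Proof.* Translation gives fair plans $\pi_n$ for the sets $\mathcal C_n=\mathcal C-n(0,0,1,\dots,1)$, which increase to $W$. These measures are uniformly bounded on compact subsets of $W\times\mathbb R^d$. A subsequence converges vaguely to some $\pi_\infty$, whose second marginal is at most Lebesgue measure restricted to $W^c$.

Let $\chi\ge0$ be continuous with compact support in $W$. For every integrable $g$ and every $n\le\infty$,
$$\Bigl|\int\chi(x)g(y)\,d\pi_n\Bigr|\le\|\chi\|_\infty\|g\|_{L^1}.$$
Convergence of these integrals therefore extends from continuous, compactly supported $g$ to $g=f(\cdot-\theta)$. If $\theta\notin W$, then $\theta\notin\mathcal C_n$ for all $n$. Thus (A.2), with $\chi$ in place of the indicator of $A$, passes to the limit. It follows for Borel sets by regularity.

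For the second assertion, weight $\pi_\infty$ by the Gaussian density of the component of $y$ orthogonal to the plane. Then project both arguments onto the plane. ∎

For $\rho>0$ and $j=1,2$, define
$$P_j=\{u_j<0<x_j\},\qquad E_j=R_jP_j,\qquad W_j=W\cap\{u_j>0\},\qquad Q=\{u_1>0,\ u_2>0\}.$$
The definitions of $u_1$ and $u_2$ give
$$cx_1=-(u_2+\rho u_1),\qquad cx_2=-(u_1+\rho u_2).\tag{A.3}$$
Hence $W_1\subset P_2$ and $W_2\subset P_1$. Up to null sets, we have the disjoint unions
$$W=P_j\cup W_j,\qquad W^c=E_1\cup E_2\cup Q.$$
Each $W_j$ has opening angle $\arcsin\rho$, and $Q$ has opening angle $\arccos\rho$.

*Step 3. Reflections are forced on $E_1\cup E_2$.* Suppose that $\rho>0$ and that $W$ has a fair plan for unimodal elliptical errors. Errors uniform on balls give
$$|A\cap B|\le\pi(A\times B)\tag{A.4}$$
for every $A\subseteq W$ and every ball $B$ centered outside $W$.

Let $B$ have center $\theta$ with $\theta_1=0$ and radius at most $-u_1(\theta)$. It lies in $\{u_1<0\}$ and is invariant under $R_1$. Therefore
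$$\pi(W\times B)\le|B\setminus W|=|B\cap W|.$$
Applying (A.4) to $A$ and to $W\setminus A$ forces equality for every $A$. Equality also holds for differences of concentric such balls. It follows that $\|x-\theta\|=\|y-\theta\|$ for $\pi$-almost every pair with $\|y-\theta\|<-u_1(\theta)$. Apply this to a countable dense set of centers in the hyperplane $\{\theta_1=0\}$.

Put $\theta^\circ=(n_2-\rho n_1)/c$. This unit vector satisfies
$$\theta^\circ_1=0,\qquad\theta^\circ_2=c,\qquad\langle\theta^\circ,x\rangle=-u_1(x).$$
For $y\in E_1$, the centers with $\|y-\theta\|<-u_1(\theta)$ form a relatively open set containing $s\theta^\circ$ for large $s$. Equality of distances on this set forces $x\in\{y,R_1y\}$. Thus $x=R_1y$ almost everywhere on $W\times E_1$. Likewise, $x=R_2y$ almost everywhere on $W\times E_2$.

*Step 4. Comparing volumes.* Let $B_L$ be the open ball of radius $L$ about zero. By (2.1), $\|R_2x-\theta^\circ\|>\|x-\theta^\circ\|$ on $W_1$. We can therefore partition $W_1\cap B_L$ into countably many Borel sets $A$ with the following property. Some ball $B$ about $\theta^\circ$, of rational radius at most $L+1$, contains $A$ and misses $R_2A$.

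By Step 3, $\pi$ gives no mass to $A\times E_1$ or to $A\times(E_2\cap B)$. So (A.4) yields $|A|\le\pi\{A\times(Q\cap B_{L+2})\}$. Summing, and treating $W_2$ in the same way, gives
$$|(W_1\cup W_2)\cap B_L|\le|Q\cap B_{L+2}|.$$
Letting $L\to\infty$ gives $2\arcsin\rho\le\arccos\rho$, that is, $\rho\le1/2$. The argument applies to every pair of coordinates. ∎

### A.3 Proof of Proposition 3.1

**Lemma A.2.** *The maximizer $r=r(v)$ in (3.1) is unique and smooth in $v$, and:*

(a) *$1<r<3/2$ and $0<1-\psi(v)<e^{-4v}$;*

(b) *$2r(1+v)$ is increasing in $v$ and is at least $3$;*

(c) *$e^{-4v}\le2(r-1)$;*

(d) *$1-e^{-2sv}\le r^{-2}\psi(v)e^{s(1-1/r)}$ for all $s\ge0$.*

*Proof.* The logarithm of the objective is strictly concave in $r$ and tends to $-\infty$ at both ends. With $z=4rv$ and $\beta=z/(e^z-1)$, the first-order condition is $r=1+\beta/2$. Since $\beta$ decreases from one to zero, $v=z/(4+2\beta)$ is a smooth increasing bijection of $(0,\infty)$ with positive derivative. This gives smoothness and the bounds on $r$. The bounds on $\psi$ follow from $re^{1-r}\le1$ and comparison with $r=1$.

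Part (b) follows from
$$2r(1+v)=2+\beta+z/2=2+(z/2)\coth(z/2).$$
In particular, $\beta e^z=\beta+z\ge1+z/2$. Also $\beta\le(1+z/2)^{-1}$. Therefore
$$z-4v\le\frac{z\beta}{2}\le\frac{z/2}{1+z/2}\le\log(1+z/2)\le z+\log\beta,$$
which is (c).

Finally, $\log(1-e^{-2sv})-s(1-1/r)$ is concave in $s>0$. Its derivative vanishes at $s=2r$, where its value is $\log\{\psi(v)/r^2\}$. This proves (d). ∎

*Step 1. Image and Jacobian.* Let
$$Q_1=\{0<u_1<u_2\}=\{y:u_1(y)>0,\ y_1<-(1+\rho)u_1(y)/c\}.$$
On $W_1$, write $t=u_1(x)$ and $\xi=t/r(v)$. Then $x_1=t(v+c^2)/(\rho c)$, and $(\xi,v)$ ranges over $(0,\infty)^2$. Since $\Psi$ increases from $\rho(1+\rho)$ to infinity, (3.3) is a bijection from $W_1$ onto $Q_1$. The planar volume elements are
$$dx=\frac{r^2\xi}{\rho c}\,d\xi\,dv,\qquad dy=\frac{\psi(v)\xi}{\rho c}\,d\xi\,dv,$$
so the Jacobian is $w_1$. On $Q_1$ we have $y_1<\min(0,y_2)$, because $u_2(y)-u_1(y)=(1+\rho)(y_2-y_1)/c$.

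On $W\setminus W_1$, the image $y=R_1x$ has $y_1<0$ and $u_1(y)\le0$. Hence $y_2\ge\rho y_1>y_1$ and $y\notin Q_1$. This proves injectivity and the assertion about the image.

*Step 2. The norm does not increase.* The condition $\rho\le\rho_*$ says that $\rho(1+\rho)-J\le c^2$. Using parts (a) and (c), and $c^2>1/2$, we obtain
$$\Psi(v)=\rho(1+\rho)+v-J+\int_v^\infty(1-\psi)\le v+c^2+\frac{r-1}{2}\le r(v+c^2).$$
Thus $|y_1|\le x_1$. Since also $0<\xi\le t$, we have $\|y\|\le\|x\|$.

*Step 3. Density comparison.* The maps $\widetilde R_j$ commute with positive scalings, and the $w_j$ are scale invariant. It suffices to prove (3.4) for $\mathcal N(0,\Sigma)$, then rescale and integrate over $\sigma$.

If $x\notin W_1\cup W_2$, both maps are reflections and (2.1) applies. By symmetry, it remains to consider $x\in W_1$. Then $\widetilde R_2x=R_2x$, which alone suffices if $\theta_2\le0$. Otherwise $\theta_1\le0<\theta_2$, so $-u_1(\theta)\ge\theta_2/c$. With $y=\widetilde R_1x$ and $s=t\theta_2/c$, Step 2 gives
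$$\log\frac{f(y-\theta)}{f(x-\theta)}\ge\langle\theta,y-x\rangle=u_1(\theta)(\xi-t)+\theta_1(y_1-x_1)\ge s(1-1/r).$$
The density ratio for $R_2x$ is $e^{-2x_2\theta_2}=e^{-2sv}$. Part (d) now gives (3.4). ∎

### A.4 Proof of Theorem 3.2

By (3.5), the pairs with correlation above $1/2$ are disjoint. Use bent reflections for each such pair, and set $\widetilde R_j=R_j$ and $w_j=1$ for every other coordinate. We claim that on $\widetilde R_j\mathcal C$, coordinate $j$ is negative and strictly the smallest.

By (A.1) and Proposition 3.1, only one case needs checking. Label the pair $(1,2)$, and let $y=\widetilde R_1x$ with $x\in\mathcal C\cap W_1$. We must show that $y_l>y_1$ for $l\ge3$. In the notation of Section A.3,
$$y=x+\eta n_2-\lambda n_1,\qquad\eta=(r-1)\xi/c,\qquad\lambda=x_1+|y_1|+\rho\eta.$$
Since $|y_1|\ge3\xi/(2c)$, we have $\eta\le|y_1|/3$. Since $\rho>1/2$, we have $\Psi\ge3/4$ and $\Psi\ge v+c^2-1/4$. Therefore
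$$\frac{x_1}{|y_1|}=\frac{r(v+c^2)}{\Psi(v)}\le\frac32\cdot\frac43=2,$$
and $\lambda\le10|y_1|/3$. It follows that
$$y_l=x_l+\eta\rho_{2l}-\lambda\rho_{1l}>-\tfrac13|y_1|-\tfrac23|y_1|=y_1.$$

The sets $\widetilde R_j\mathcal C$ are thus disjoint subsets of $\mathcal C^c$. Set $Z=\widetilde R_j^{-1}X$ on $\widetilde R_j\mathcal C$ and $Z=X$ elsewhere. A change of variables gives
$$\mathbb P\{X\notin\mathcal C,Z\in A\}=\int_A\sum_{j=1}^dw_j(x)f(\widetilde R_jx-\Delta)\,dx.$$
Choose $j$ with $\Delta_j\le0$. The integrand is at least $f(x-\Delta)$, by (3.4) if $j$ belongs to a pair and by (2.1) otherwise. ∎

### A.5 Proof of Theorem 3.3

Suppose that a fair Gaussian mirror exists and that $\rho=\rho_{12}>1/2$. We show that $\rho\le\rho_*$ by a weak duality argument of the kind used in optimal transport.

Lemma A.1 gives a fair plan $\pi$ in the plane. Let $\gamma$ be the standard Gaussian measure there, and let $\mu$ be $\pi$ weighted by the standard Gaussian density of $y$. The second marginal of $\mu$ is at most $\gamma|_{W^c}$. Taking $\theta=s\theta^\circ$ in (A.2) gives
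$$D_A(s):=\int_{A\times W^c}e^{-su_1(y)}\,d\mu-\int_Ae^{-su_1(x)}\,d\gamma\ge0,\qquad s\ge0.\tag{A.5}$$

*Step 1. The controls in $E_1\cup E_2$.* Since $D_{W\setminus A}\ge0$, we have $D_A\le D_W$. The integrals of $e^{-su_1}$ against $\gamma$ over $E_1$ and $P_1$ agree, and $u_1\ge0$ almost everywhere on $W^c\setminus E_1$. Hence $0\le D_A(s)\le1$.

Let $A$ be bounded. Let $\nu$ be the image of $\gamma|_{A\cap P_1}$ under $-u_1(x)$, and let $\nu'$ be the image of $\mu|_{A\times E_1}$ under $-u_1(y)$. Both are measures on $(0,\infty)$. The remaining parts of the two integrals in (A.5) each lie in $[0,1]$. Therefore
$$F(s)=\int e^{s\xi}\,(\nu'-\nu)(d\xi)$$
satisfies $|F(s)|\le2$ for $s\ge0$. Since $\nu$ has bounded support, this forces $\nu'$ to have bounded support too.

Thus $F$ is entire of exponential type. It is bounded on the closed left half-plane and on the positive real axis. By the Phragmén–Lindelöf theorem, a function of exponential type that is bounded on both sides of a quadrant is bounded inside it. So $F$ is bounded everywhere and hence constant. Its limit at $-\infty$ is zero, which gives $\nu'=\nu$.

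As $A$ was arbitrary, $\mu|_{W\times E_1}$ has first marginal $\gamma|_{P_1}$. Taking $A$ disjoint from $\{u_1\in I\}$, for rational intervals $I$, shows that it is concentrated on $\{u_1(x)=u_1(y)\}$. The same conclusions hold with index 2.

*Step 2. A null mean for each candidate.* Fix $\epsilon>0$. For $x\in W_1$, put
$$\tau=u_1(x)+\epsilon,\qquad v=\frac{cx_2}{\tau},\qquad s=\frac{2r(v)}{\tau},\qquad g_x(y)=\frac{e^2s^2}{4}e^{-s\{u_1(y)+\epsilon\}}.$$
Maximizing over $s$ shows that $g_x(y)\le\{u_1(y)+\epsilon\}^{-2}$ when $u_1(y)\ge0$. Since $u_1(R_2x)=u_1(x)+2cx_2$, definition (3.1) gives
$$g_x(x)-g_x(R_2x)=\psi(v)/\tau^2.\tag{A.6}$$

By Step 1, $\mu(W_1\times E_1)=0$. Approximate the bounded function $s(x)$ by simple functions and apply (A.5) on their level sets. Bounded convergence gives
$$\int_{W_1}g_x(x)\,d\gamma\le\int_{W_1\times E_2}g_x(y)\,d\mu+\int_{W_1\times Q}\{u_1(y)+\epsilon\}^{-2}\,d\mu.\tag{A.7}$$

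*Step 3. Reflection makes the best use of $E_2$.* We claim that
$$\int_{W_1\times E_2}g_x(y)\,d\mu\le\int_{W_1}g_x(R_2x)\,d\gamma.\tag{A.8}$$
The marginals of $\mu|_{W\times E_2}$ are $\gamma|_{P_2}$ and, by equality of total masses, $\gamma|_{E_2}$. Condition on the common value $b=-u_2(x)=-u_2(y)>0$. Then $p=x_2$ and $p'=-y_2$ both have the half-normal law, with an unknown coupling.

Put $\ell=\rho b+\epsilon$. By (A.3), $\tau=\ell-cp$ and $u_1(y)+\epsilon=\ell+cp'$. The condition $x\in W_1$ means $p<\rho b/c$. On this range, $v$ increases with $p$ and $s=2r(v)(1+v)/\ell$. Lemma A.2(b) shows that $s$ increases with $p$ and that $s\ge3/\ell$.

Consequently, for each $\zeta>0$, the nonnegative function
$$H(p,\zeta)=\frac{ce^2}{4}s^3e^{-s(\ell+c\zeta)}\,\mathbf 1\{p<\rho b/c\}$$
is nonincreasing in $p$. The events $\{p'\le\zeta\}$ and $\{p\le\zeta\}$ have equal probability, and $H$ takes its largest values on the second. Hence
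$$\mathbb E[H(p,\zeta)\mathbf 1\{p'\le\zeta\}]\le\mathbb E[H(p,\zeta)\mathbf 1\{p\le\zeta\}].$$
For $x\in W_1$, we have $g_x(y)=\int_{p'}^\infty H(p,\zeta)\,d\zeta$ and $g_x(R_2x)=\int_p^\infty H(p,\zeta)\,d\zeta$. Integrating over $\zeta$ and $b$ proves (A.8).

*Step 4. The remaining controls.* Equations (A.6)–(A.8) give
$$\int_{W_1}\frac{\psi(v)}{(u_1+\epsilon)^2}\,d\gamma\le\int_{W_1\times Q}\{u_1(y)+\epsilon\}^{-2}\,d\mu.$$
Add the corresponding inequality for $W_2$. Since $W_1$ and $W_2$ are disjoint, the sum of the right sides is at most $\int_Q\{\min(u_1,u_2)+\epsilon\}^{-2}\,d\gamma$. By symmetry,
$$\int_{W_1}\frac{\psi(v)}{(u_1+\epsilon)^2}\,d\gamma\le\int_{Q_1}\frac{d\gamma}{(u_1+\epsilon)^2}.$$

At $u_1=t>0$, the two regions are $x_1>ct/\rho$ and $x_1<-(1+\rho)t/c$. In the first, $dx_1=(t+\epsilon)\,dv/(\rho c)$. Write $\psi=1-(1-\psi)$ and use $\phi(x_1)\le\phi(0)$ in the term containing $1-\psi$. This yields
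$$\int_0^\infty\frac{\phi(t)}{(t+\epsilon)^2}\Bigl[\Phi\Bigl(\frac{(1+\rho)t}{c}\Bigr)-\Phi\Bigl(\frac{ct}{\rho}\Bigr)\Bigr]dt\le\frac{J\phi(0)}{\rho c}\int_0^\infty\frac{\phi(t)}{t+\epsilon}\,dt.$$
Near zero, the bracket equals
$$\frac{\phi(0)(1+\rho)(2\rho-1)}{\rho c}\,t+O(t^3).$$
Divide by $\log(1/\epsilon)$ and let $\epsilon\downarrow0$. We obtain $(1+\rho)(2\rho-1)\le J$, so $\rho\le\rho_*$. ∎

### A.6 Proof of Theorem 3.4

For the upper bound, given $X\notin\mathcal C$, draw $j$ uniformly from $\{1,\dots,d\}$. Set $Z=R_jX$ if this lies in $\mathcal C$, and $Z=X$ otherwise. The control probability in (2.2) is $d^{-1}\sum_j\mathbb P\{X\in R_jA\}$, so $\omega\le d$ by (2.1).

The lower bound amplifies a one-dimensional inequality by taking products.

*Step 1. A lower bound on the odds.* Take finitely many finitely supported positive measures $\nu_l$ on $\mathbb R^N$. Let $\phi_N$ be the standard Gaussian density, and put $F=\max_l(\phi_N*\nu_l)$. Let $l(x)$ be a measurable maximizing index. Call $(U,S)$ an *envelope pair* if its law is proportional to
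$$\phi_N(x-s)\,\nu_{l(x)}(ds)\,dx.$$
Then $U$ has density proportional to $F$. Concatenating independent envelope pairs gives another envelope pair, by taking product measures.

If $K\subset\mathbb R^N$ has a Gaussian plan with odds at most $\omega$, then
$$\mathbb P\{U\in K,\ S\notin K\}\le\omega\,\mathbb P\{U\notin K\}.\tag{A.9}$$
To see this, apply (A.2) with $A=K\cap\{l(x)=l\}$ and $\theta=s\notin K$. Integrate against $\nu_l$ and sum over $l$. The right side is at most $\omega\int F(y)\,d\pi\le\omega\int_{K^c}F$.

*Step 2. A scalar envelope pair with $\mathbb E|S|>\mathbb E|U|$.* Put $b_l=4^l/128$ for $l=0,\dots,3$. For $L>0$ and $l=0,1,2$, let
$$M_l(x)=e^{-x/(2b_l)}+\exp\Bigl\{L\sum_{i=0}^l(x-b_i)\Bigr\},\qquad M=\max_lM_l.$$
Each $\phi M_l$ equals $\phi*\nu_l$ for a measure with atoms at $-1/(2b_l)$ and $L(l+1)$. The resulting pair has $\mathbb E(S\mid U=x)=M'(x)/M(x)$ almost everywhere.

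Let $I=\int M\phi$. Integration by parts on each half-line gives
$$I\,\mathbb E|U|=2M(0)\phi(0)+I\,\mathbb E(S\operatorname{sign}U).$$
The quantity $|S|-S\operatorname{sign}U$ is nonnegative and equals $2|S|$ when $S<0<U$. Therefore
$$\frac I2\bigl(\mathbb E|S|-\mathbb E|U|\bigr)\ge\int_0^\infty\frac{e^{-x/(2b_{l(x)})}}{2b_{l(x)}}\phi(x)\,dx-M(0)\phi(0).$$
As $L\to\infty$, we have $M(0)\to1$, and $l(x)=l$ eventually for each $x\in(b_l,b_{l+1})$. Since $b_3=1/2$, Fatou's lemma bounds the lower limit of the right side from below by
$$\phi(0)\bigl\{3(e^{-1/2}-e^{-2})e^{-1/8}-1\bigr\}>0.$$
Fix $L$ so large that $\mathbb E|S|>\mathbb E|U|$. Then choose $\tau$ and $\delta>0$ with $\mathbb E|U|+3\delta\le\tau<\mathbb E|S|$.

*Step 3. Products.* Let $n=\lfloor\log_2d\rfloor$, and let $\sigma^1,\dots,\sigma^d$ list all vectors in $\{-1,1\}^n$, with repetitions if needed. On $\mathbb R\times\mathbb R^n\times\mathbb R^d$, define
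$$K=\{(x_0,x,x'):x_0+\sigma^j\cdot x+x'_j>0\text{ for all }j\}.$$
These $d$ linear forms are linearly independent. Let $\Sigma$ be their correlation matrix under standard Gaussian noise. A mirror for $\Sigma$ gives a plan for $K$ with the same odds: apply the mirror on the span of the forms and leave the independent orthogonal component unchanged.

Take independent copies $(U_i,S_i)$ of the pair in Step 2. Independently, take $U_0\sim\mathcal N(n\tau,1)$ and $U'\sim\mathcal N(0,I_d)$. Then
$$\mathbf U=(U_0,U_1,\dots,U_n,U'),\qquad\mathbf S=(n\tau,S_1,\dots,S_n,0)$$
is an envelope pair. We have $\mathbf S\in K$ exactly when $\sum_i|S_i|<n\tau$, an event whose probability tends to zero. On the other hand, $\mathbf U\in K$ whenever
$$U_0>n(\tau-\delta),\qquad\sum_{i=1}^n|U_i|<n(\tau-2\delta),\qquad\max_j|U'_j|<n\delta.$$
The $U_i$ have all exponential moments, and $d<2^{n+1}$. Chernoff's bound gives $\mathbb P\{\mathbf U\notin K\}\le e^{-c_0n}$ for an absolute $c_0>0$ and all large $n$. By (A.9), every mirror for $\Sigma$ has odds at least $e^{c_0n}/2$ once $n$ is large. This proves the lower bound for any $0<\alpha<c_0/\log2$. ∎
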